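# Two-way Node Popularity Models as the Intersection of Dot Product and Latent Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Dot product models assume that the mean matrix of a network has low rank. Latent space models assume that it has low rank after an entrywise link function. The Two-Way Node Popularity Model (TNPM) of Jing, Li, Wang and Wang has both properties for the logarithmic link. We ask which other networks do, and prove that there are none. If a positive matrix of any size has rank at most $r$ and its entrywise logarithm has rank at most $d$, then it is exactly a TNPM with at most $\binom{r+d-1}{d}$ out-communities and $2^{O((r+d)^2)}$ in-communities. The first bound is optimal. A Box–Cox link forces the same structure if and only if its exponent is not a positive rational number, and the logit link forces a more restrictive one. The characterization is stable: a bounded matrix that is nearly of low rank on both scales is close to a TNPM, and the number of communities does not depend on the accuracy.

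## 1. Introduction

Three families of models are widely used for directed and bipartite networks. Block models divide the nodes into communities (Rohe et al., 2016). Dot product models take the mean matrix $P$ to have low rank (Young and Scheinerman, 2007; Rubin-Delanchy et al., 2022). Bilinear latent space models take $\phi(P)$ to have low rank, where a link $\phi$ such as the logarithm or the logit is applied to each entry (Hoff, 2005).

Popularity models are a particularly flexible kind of block model. Sengupta and Chen (2018) introduced the Popularity Adjusted Block Model (PABM) for undirected networks. Noroozi et al. (2021) observed that its blocks have rank one, and Koo et al. (2023) showed that it is a generalized dot product model whose communities occupy orthogonal subspaces. Jing et al. (2024) proposed the TNPM, which gives the rows and columns separate communities, and studied its identifiability and estimation.

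However, all of these results assume that communities exist and then derive the geometry. It is natural to ask whether some geometric property, stated without labels, *forces* the communities to exist.

The choice of scale suggests a candidate. Jing et al. (2024) take logarithms of trade volumes before fitting their model, and a change of scale usually destroys low rank. A positive TNPM is an exception. Its entries are products of two popularities, so their logarithms are sums, and both $P$ and $\log P$ have low rank. Neither property alone produces communities. The matrix $(i+j)_{ij}$ has rank two, the matrix $(\exp(ij))_{ij}$ has a logarithm of rank one, and neither contains a singular $2\times2$ submatrix. We ask:

> Which networks have low rank on both scales?

Earlier work on entrywise maps does not answer this question. Guillot et al. (2017) study the maps that keep *every* low-rank positive semidefinite matrix of low rank, whereas we fix the map and seek the matrices. Belton et al. (2016) obtain rank-one diagonal blocks from the common kernel of all integer entrywise powers of a positive semidefinite matrix. The closest results concern the smallest ranks. The case $\operatorname{rank}\log P=1$ follows from total positivity of the kernel $\exp(xy)$ (Karlin, 1968), and Jain (2020) studies the ranks of entrywise powers of positive semidefinite matrices of rank two.

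Our main contributions are the following.

- We prove that the positive networks of low rank on both the linear and the logarithmic scale are exactly the TNPMs with boundedly many communities. No genericity, balance or separation is assumed. For undirected networks, the same statement characterizes the PABM.
- We determine the optimal number of out-communities, and we identify all Box–Cox links for which the characterization holds. For the reciprocal link, both of our bounds are optimal. We also treat the logit link.
- We prove that the characterization survives small errors in mean square, uniformly in the size of the network.

We know of no earlier bound, for general ranks, on the number of communities in terms of the two ranks alone.

Section 2 introduces the model and the links, and Section 3 constructs the communities. Section 4 states the results. Section 5 gives the networks that establish optimality. The remaining proofs are in Appendices A and B.

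## 2. Two-way Node Popularity Model and Link Functions

Write $[n]=\{1,\dots,n\}$. Functions are applied to matrices entrywise. For an $n\times m$ matrix $B$, put $\|B\|=\|B\|_F/\sqrt{nm}$.

A positive $n\times m$ matrix $P$ belongs to $\mathrm{TNPM}(K,L)$ if there are labels $c\in[K]^n$ and $z\in[L]^m$, and positive popularities, such that
$$P_{ij}=\Lambda_{iz_j}\widetilde\Lambda_{jc_i}.\tag{1}$$
The classes of $c$ are the out-communities and those of $z$ are the in-communities. Empty classes are allowed. Equation (1) says that every block has rank one. Equivalently,
$$P_{ij}/P_{i'j}=P_{ij'}/P_{i'j'}\qquad\text{whenever }c_i=c_{i'}\text{ and }z_j=z_{j'}.\tag{2}$$
The PABM is the case $n=m$, $c=z$, $\Lambda=\widetilde\Lambda$. Our results concern only the mean matrix, so they apply to any edge distribution.

We consider the Box–Cox links on $I=(0,\infty)$,
$$\phi_\lambda(p)=\frac{p^\lambda-1}{\lambda}\quad(\lambda\ne0),\qquad\phi_0(p)=\log p,$$
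and the logit link $\log\{p/(1-p)\}$ on $I=(0,1)$. A link is *admissible* if it is the logit, or if it is $\phi_\lambda$ and $\lambda$ is not a positive rational number. If $g(t)$ and $f(t)=\phi(g(t))$ are differentiable, then
$$g\dot f=(1+\lambda f)\dot g\quad\text{(Box–Cox)},\qquad\qquad g(1-g)\dot f=\dot g\quad\text{(logit)}.\tag{3}$$

One direction of the characterization is elementary.

**Proposition 1.** *If $P\in\mathrm{TNPM}(K,L)$, then $\operatorname{rank}P\le KL$, $\operatorname{rank}\log P\le K+L$, and $\operatorname{rank}\phi_\lambda(P)\le KL+1$ for $\lambda\neq0$.*

Indeed, every entrywise power of $P$ consists of at most $KL$ rank-one blocks. The matrix $\log P$ is the sum of a matrix with at most $L$ distinct columns and one with at most $K$ distinct rows.

## 3. Methodology

Suppose that $\operatorname{rank}P\le r$ and $\operatorname{rank}\phi(P)\le d$, and put $N=r+d$. Factor the two matrices as
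$$P_{ij}=u_i^Tv_j,\qquad\phi(P_{ij})=x_i^Ty_j,\qquad u_i,v_j\in\mathbb R^r,\quad x_i,y_j\in\mathbb R^d.$$
Represent row $i$ by $w_i=(u_i,x_i)$ and column $j$ by $\theta_j=(v_j,y_j)$. For $w=(u,x)\in\mathbb C^N$ and $\theta=(v,y)\in\mathbb R^N$, define
$$g(w,\theta)=u^Tv,\qquad f(w,\theta)=x^Ty.$$
We build the two partitions in different ways.

### 3.1 In-communities from Connected Components

For $S\subseteq[n]$, let
$$\Theta_S=\{\theta\in\mathbb R^N:\ g(w_i,\theta)\in I\ \text{ and }\ f(w_i,\theta)=\phi(g(w_i,\theta))\ \text{ for all }i\in S\},$$
and put $\Theta=\Theta_{[n]}$. This set contains every $\theta_j$, together with every further column that is compatible with both factorizations. *Two columns receive the same label when they lie in the same connected component of $\Theta$.*

The set $\Theta$ is defined by $n$ transcendental equations, so a direct bound on its number of components would grow with $n$. We avoid this by differentiating. An *arc* is a real analytic map $\theta:(-1,1)\to\mathbb R^N$. Along an arc, write $g_w(t)=g(w,\theta(t))$ and $f_w(t)=f(w,\theta(t))$. Equation (3) for this pair reads $E_w(\theta,\dot\theta)=0$, where
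$$E_w=\begin{cases}(u^Tv)(x^T\dot y)-(1+\lambda x^Ty)(u^T\dot v)&\text{(Box–Cox)},\\[2pt](u^Tv)(1-u^Tv)(x^T\dot y)-u^T\dot v&\text{(logit)}.\end{cases}\tag{4}$$
As $w$ varies, these polynomials span a space whose dimension is bounded in terms of $N$. We will deduce that boundedly many rows determine the components.

### 3.2 Out-communities from Irreducible Components

Now read (4) as an equation for $w$, and let
$$\Sigma=\{w=(u,x)\in\mathbb C^N:\ u\ne0,\ \text{ and }E_w(\theta,\dot\theta)\equiv0\text{ along every arc in }\Theta\}.$$
This is a Zariski open subset of an algebraic set, and it contains every $w_i$. *Each row is labelled by one irreducible component of $\Sigma$ that contains it.*

For a Box–Cox link the equations are bilinear in $u$ and $(1,x)$, which produces the binomial coefficient in our bound. The main step is to show that two rows in one component have proportional profiles $g_w$ along every arc in $\Theta$. Criterion (2) then follows.

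## 4. Characterization Results

### 4.1 Existence of Community Structure

Fix a link $\phi$ with domain $I$ and integers $r,d\ge1$. We use three assumptions.

Assumption A1: All entries of $P$ lie in $I$.

Assumption A2: $\operatorname{rank}P\le r$.

Assumption A3: $\operatorname{rank}\phi(P)\le d$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. If $\phi$ is admissible and A1–A3 hold, then $P\in\mathrm{TNPM}(K_0,L_0)$, where $K_0$ and $L_0$ are as follows.*

*(a) For a Box–Cox link, including the logarithm,*
$$K_0=\binom{r+d-1}{d},\qquad L_0=2^{C(r+d)^2}.$$

*(b) For the logit link, $K_0=3^{r+d}$ and $L_0=2^{C(r+d)^2}$. Moreover, the communities can be chosen so that every block has identical rows or identical columns.*

*(c) For the reciprocal link $\phi_{-1}$, one may take $K_0=L_0=\binom{r+d-1}{d}$.*

**Corollary 3.** *Let $\mathcal P$ be any family of positive matrices, and let $\phi_\lambda$ be admissible. Then $\mathcal P\subseteq\mathrm{TNPM}(K,L)$ for some $K,L$ if and only if $\operatorname{rank}P$ and $\operatorname{rank}\phi_\lambda(P)$ are both bounded on $\mathcal P$. For symmetric matrices, these conditions hold if and only if all members are PABMs with a bounded number of communities.*

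**Remark 1:** The bounds do not depend on $n$, $m$, $\lambda$ or the size of the entries. Transposing $P$ exchanges the two bounds. The TNPM cannot be replaced by the degree-corrected co-blockmodel, in which columns of one community are proportional. The matrix with rows $(1,\dots,1)$ and $(1,2,\dots,m)$ lies in $\mathrm{TNPM}(2,1)$ and has no two proportional columns.

**Remark 2:** Part (b) is also a characterization. If each block has identical rows or identical columns, then every entrywise function of $P$ has rank at most $KL$. Hence a family of networks with bounded rank on the linear and logit scales has bounded rank on every scale.

**Remark 3:** If $K<n$ and $L<m$, then (2) gives a singular $2\times2$ submatrix. Therefore every positive matrix without such a submatrix satisfies
$$\operatorname{rank}P+\operatorname{rank}\log P\ \ge\ c_0\sqrt{\log\min(n,m)}$$
for an absolute constant $c_0>0$. This covers every placement of the latent positions, including specially designed ones.

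### 4.2 Optimality of the Bounds and of the Links

**Theorem 4.** *(a) Let $\lambda\in\{0,-1\}$, $r\ge2$ and $d\ge1$. For every $m$ there is a matrix with $m$ columns satisfying A1–A3 for $\phi_\lambda$, such that any representation (1) with $K<\binom{r+d-1}{d}$ has $L\ge m/(r-1)$.*

*(b) For every link in Section 2 and all $k,s\ge1$, there is a matrix satisfying A1–A3 with $r=d=k+1$, such that any representation with $K<2^k$ has $L\ge s$.*

*(c) Let $\lambda=a/b$ with positive integers $a,b$. For all $n,m$ there is an $n\times m$ matrix satisfying A1–A3 with $r=b+1$ and $d=a+1$, such that any representation has $K\ge n$ or $L\ge m$.*

**Remark 4:** For the logarithm, $\binom{r+d-1}{d}$ is thus exactly the least number of out-communities that allows the number of in-communities to stay bounded. By transposition, $L_0$ cannot be smaller than this number either, so Theorem 2(c) is optimal on both sides. For the other links we have not determined the optimal $L_0$. Its logarithm lies between linear and quadratic in $r$ when $r=d$.

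### 4.3 Stability of the Characterization

**Theorem 5.** *Fix an admissible link $\phi$, integers $r,d\ge1$, an interval $[\alpha,\beta]\subset I$ and $\varepsilon>0$. There is $\delta>0$, independent of $n$ and $m$, with the following property. Suppose that $P$ has entries in $[\alpha,\beta]$ and*
$$\min_{\operatorname{rank}B\le r}\|P-B\|\le\delta,\qquad\min_{\operatorname{rank}B'\le d}\|\phi(P)-B'\|\le\delta.$$
*Then $\|P-\widetilde P\|\le\varepsilon$ for some $\widetilde P\in\mathrm{TNPM}(K_0,L_0)$, with $K_0,L_0$ as in Theorem 2.*

**Remark 5:** The two hypotheses are read off from the singular values of $P$ and $\phi(P)$, with no search over labels. A low-rank matrix can always be approximated by a block model by discretizing its latent positions, but the number of blocks then grows as $\varepsilon\to0$. Here it stays fixed. The proof uses compactness and gives no explicit value of $\delta$.

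## 5. Extremal Networks

The following constructions prove Theorem 4. Each uses the same consequence of (2): if two rows share a community, then their ratio is constant on every in-community.

### 5.1 Logarithmic and Reciprocal Links

For $\lambda=0$, index the rows by the vectors $\gamma\in\mathbb Z_{\ge0}^d$ with $\sum_b\gamma_b\le r-1$. There are $\binom{r+d-1}{d}$ of them. Put
$$P_{\gamma j}=\prod_{b=1}^d(j+b)^{\gamma_b},\qquad j\in[m].$$
The rows are polynomials in $j$ of degree at most $r-1$, so A2 holds. The rows of $\log P$ are combinations of the $d$ vectors $(\log(j+b))_j$, so A3 holds.

For $\lambda=-1$, index the rows by the subsets $T\subseteq[r+d-1]$ of size $r-1$, and put $Q_{Tj}=\prod_{b\in T}(j+b)$. Then $\operatorname{rank}Q\le r$. Also $\operatorname{rank}(1/Q)\le d+1$, because
$$1/Q_{Tj}=\prod_{b\notin T}(j+b)\Big/\prod_{b=1}^{r+d-1}(j+b).$$
Obtain $P$ by rescaling the rows and columns of $Q$ so that the first row and column consist of ones. Subtracting the all-ones matrix from $1/P$ is a step of Gaussian elimination, which lowers the rank by one. Thus $\phi_{-1}(P)=1-1/P$ has rank at most $d$.

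In both cases, if $K<\binom{r+d-1}{d}$, then two rows share a community. Their ratio is a quotient of non-proportional polynomials of degree at most $r-1$, so it takes each value at most $r-1$ times. Hence $L\ge m/(r-1)$, which proves (a).

### 5.2 Arbitrary Links

Choose distinct $p_0,\dots,p_s\in I$. Index the rows by $\xi\in\{0,1\}^k$ and the columns by $(b,t)\in[k]\times[s]$. Put
$$P_{\xi,(b,t)}=p_0+\xi_b(p_t-p_0).$$
Then $\phi(P)$ has the same form, with $\phi(p_t)$ in place of $p_t$. Both matrices have rank at most $k+1$. If two rows differ in coordinate $b$, their ratio takes $s$ distinct values on the columns $(b,t)$. This proves (b).

### 5.3 Positive Rational Exponents

Put $P_{ij}=(i+j)^b$. The rows of $P$ and of $\phi_{a/b}(P)$ are polynomials in $j$ of degrees $b$ and $a$, so A2 and A3 hold. The ratio of any two distinct rows is strictly monotone in $j$. This proves (c). ∎

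## Appendix A. Proof of Theorem 2

We use five known facts.

**(F1)** A closed analytic subset of a real analytic manifold is the image of a real analytic manifold under a proper analytic map (Bierstone and Milman, 1988, Theorem 0.1).

**(F2)** Let a subset of $\mathbb R^p$ be defined by finitely many polynomial equations of degree at most two in the coordinates and in $q$ exponentials of linear forms. It has at most $2^{C_0(p+q)^2}$ connected components, where $C_0$ is absolute (Khovanskii, 1991; Gabrielov and Vorobjov, 2004, Corollary 3.3).

**(F3)** A linear section of an irreducible complex projective variety of degree $D$ has at most $D$ irreducible components (Fulton, 1998, Example 12.3.1). Applied to the Segre variety, this bounds by $\binom{r+d-1}{d}$ the number of components of any set of common zeros of bilinear forms in $\mathbb P^{r-1}\times\mathbb P^d$. Applied to the Veronese variety, it gives the bound $3^N$ for polynomials of degree at most three on $\mathbb C^N$.

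**(F4)** A Zariski closed subset of a product of complex projective spaces has closed projections. A closed subset of a projective space that misses a hyperplane is finite (Harris, 1992, Lecture 3).

**(F5)** An invertible regular function on a product of two irreducible complex varieties is the product of a function on the first factor and a function on the second (Rosenlicht, 1961, Theorem 2).

Passing from transcendental equations to their polynomial differentials is the basic idea of Khovanskii's theory. The count by active constraints in Lemma A.4 follows Warren (1968) and Karpinski and Macintyre (1997). Lemma A.5 is an elementary statement in the spirit of Ax (1971).

### A.1 Two Preliminary Lemmas

Analytic functions on $(-1,1)$ may take complex values below. They form an integral domain. The first lemma is the only place where the condition on $\lambda$ enters.

**Lemma A.1.** *Let $\lambda\in\mathbb R$ not be a positive rational number. Let $g,h,\psi$ be analytic on $(-1,1)$, with $g\not\equiv0$ and $(h,\psi)\not\equiv(0,0)$. If $\dot h=\lambda\psi$ and $g\psi=h\dot g$, then $g$ has no zero.*

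*Proof.* If $h\equiv0$, then $g\psi\equiv0$ and so $\psi\equiv0$, which is excluded. Suppose that $g$ vanishes to order $a\ge1$ at some point, and let $b\ge0$ be the order of $h$ there. The analytic function $\psi=h\dot g/g$ has order $b-1$, so $b\ge1$. Comparing residues in $\dot h/h=\lambda\dot g/g$ gives $b=\lambda a$. Then $\lambda$ is a positive rational number, a contradiction. ∎

The logit link has a simpler analogue. If $g(1-g)\dot f=\dot g$ with $f$ and $g$ analytic, then each of $g$ and $1-g$ satisfies a homogeneous linear differential equation. Each therefore vanishes either identically or nowhere.

**Lemma A.2.** *Let $Y$ be a closed analytic subset of an open subset of $\mathbb R^N$. Then $Y$ is locally connected, and any two points of one component are joined by a finite chain of arcs lying in $Y$.*

*Proof.* Call two points equivalent if such a chain joins them. By (F1), $Y$ is the image of an analytic manifold under a proper analytic map. Two points of one component of that manifold are joined by finitely many segments in charts. The image of that component therefore lies in one equivalence class.

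By properness, these images form a locally finite family of closed sets. The equivalence classes are thus closed and locally finite, hence also open in $Y$. They are connected, so they are the components. Applying this to open subsets of $Y$ gives local connectedness. ∎

### A.2 Number of In-communities

Put $M=\binom{N+3}{3}$.

**Lemma A.3.** *There is $S\subseteq[n]$ with $|S|\le M$ such that $\Theta$ is a union of connected components of $\Theta_S$.*

*Proof.* By (4), $E_w$ is a polynomial in $(\theta,\dot\theta)$ whose coefficients have degree at most three in $w$. Hence $E_{w_1},\dots,E_{w_n}$ span a space of dimension at most $M$. Let $S$ index a basis among them.

Consider an arc in $\Theta_S$ that meets $\Theta$ at time $t_0$. Along it, $E_{w_i}$ vanishes for $i\in S$, and hence for every $i\in[n]$. Fix $i$, and write $g=g_{w_i}$ and $f=f_{w_i}$. Then (3) holds, $g(t_0)\in I$, and $f(t_0)=\phi(g(t_0))$.

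For a Box–Cox link, apply Lemma A.1 with $h=1+\lambda f$ and $\psi=\dot f$, noting that $h(t_0)=g(t_0)^\lambda\ne0$. For the logit link, apply the analogue above. In both cases $g$ remains in $I$ along the whole arc.

The difference $D=f-\phi(g)$ is therefore defined throughout. It satisfies $\dot D=\lambda(\dot g/g)D$ in the Box–Cox case and $\dot D=0$ in the logit case. Since $D(t_0)=0$, we get $D\equiv0$.

The arc thus lies in $\Theta$. By Lemma A.2, every component of $\Theta_S$ that meets $\Theta$ lies in $\Theta$. ∎

**Lemma A.4.** *If $|S|\le M$, then $\Theta_S$ has at most $2^{CN^2}$ connected components, where $C$ is absolute.*

*Proof.* Write $g_i=g(w_i,\cdot)$ and $f_i=f(w_i,\cdot)$. Take points $p_1,\dots,p_s$ in distinct components of $\Theta_S$. Choose $R>\max_k\|p_k\|_2^2$, and an interval $[\alpha,\beta]\subset I$ whose interior contains all $g_i(p_k)$ with $i\in S$. The sets
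$$B_\varepsilon=\{\theta:\ \|\theta\|_2^2\le R,\ \ \alpha\le g_i\le\beta,\ \ |f_i-\phi(g_i)|\le\varepsilon\ \text{ for all }i\in S\}$$
are compact and decrease to a subset of $\Theta_S$ as $\varepsilon\downarrow0$. A nested intersection of compact connected sets is connected. Hence, for some $\varepsilon>0$, the points $p_k$ lie in distinct components of $B_\varepsilon$.

Write this set as $\{G_a\le b_a\text{ for all }a\}$, using at most $4M+1$ analytic functions $G_a$ with open domains. Every $p_k$ satisfies all the inequalities strictly. A smooth map from an open subset of $\mathbb R^N$ to $\mathbb R^{N+1}$ has an image of measure zero. We may therefore decrease the $b_a$ slightly, keeping the inequalities strict at each $p_k$, so that no point satisfies $N+1$ of the equalities $G_a=b_a$. Call the resulting compact set $B$. The points $p_k$ lie in distinct components of $B$.

Let $Q$ be a component of $B$. Among the points of $Q$, choose one at which the set $\mathcal A$ of equalities that hold is largest. Then $|\mathcal A|\le N$. Let
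$$Y_{\mathcal A}=\{\theta\in\mathbb R^N:\ G_a(\theta)\text{ is defined and equals }b_a\text{ for all }a\in\mathcal A\}.$$
At every point of $Q\cap Y_{\mathcal A}$, the remaining inequalities are strict, by maximality. By Lemma A.2, such a point has a connected neighbourhood in $Y_{\mathcal A}$ that lies in $B$, and hence in $Q$. So $Q\cap Y_{\mathcal A}$ is open in $Y_{\mathcal A}$. It is also closed and nonempty. Thus $Q$ contains a whole component of $Y_{\mathcal A}$.

It remains to count these components. An equation $f_i-\phi(g_i)=b$ holds exactly when some $\tau\in\mathbb R$ satisfies
$$g_i=e^\tau,\quad f_i-b=\phi_\lambda(e^\tau)\quad\text{(Box–Cox)},$$
$$g_i(1+e^\tau)=e^\tau,\quad f_i-b=\tau\quad\text{(logit)}.$$
Here $\phi_\lambda(e^\tau)$ is either $\tau$ or $(e^{\lambda\tau}-1)/\lambda$. The other possible equations are linear or quadratic. Hence $Y_{\mathcal A}$ is a projection of a set as in (F2), with $p,q\le2N$. There are at most $(4M+2)^N$ choices of $\mathcal A$, so
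$$s\le(4M+2)^N\,2^{16C_0N^2}\le2^{CN^2}.\qquad∎$$

### A.3 Profiles along an Arc

**Lemma A.5.** *Fix an arc in $\Theta$.*

*(i) For an admissible Box–Cox link, the functions $g_w$ with $w\in\Sigma$ and $1+\lambda f_w(0)\ne0$ lie in finitely many one-dimensional spaces.*

*(ii) For the logit link, only finitely many of the functions $g_w$, $w\in\Sigma$, are nonconstant.*

*Proof.* (i) Consider the finite-dimensional complex vector spaces
$$W=\{g_w:w\in\mathbb C^N\},\qquad U=\{(x_0+\lambda f_w,\ \dot f_w):x_0\in\mathbb C,\ w\in\mathbb C^N\}.$$
Every $(h,\psi)\in U$ satisfies $\dot h=\lambda\psi$. The set
$$\{([g],[h:\psi])\in\mathbb P(W)\times\mathbb P(U):\ g\psi\equiv h\dot g\}$$
is Zariski closed, because each value of $t$ contributes one bilinear equation. By (F4), its projection to $\mathbb P(W)$ is closed.

By Lemma A.1, this projection misses the hyperplane $\{g(0)=0\}$. It is therefore finite. By (3), it contains $[g_w]$ for every $w$ in the statement with $g_w\not\equiv0$.

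(ii) Let $W$ be spanned by the constant function $1$ and all the $g_w$, and let $U=\{\dot f_w:w\in\mathbb C^N\}$. Consider the closed subset of $\mathbb P(W)\times\mathbb P(W)\times\mathbb P(\mathbb C\oplus U)$ consisting of the triples $([g_1],[g_2],[x_0:\psi])$ with
$$x_0(\dot g_1g_2-g_1\dot g_2)\equiv\psi g_1g_2.$$
On this set $x_0\neq0$, since otherwise a product of three nonzero analytic functions would vanish. By (F4), its projection to the last factor is finite.

If $w\in\Sigma$ and $g_w$ is nonconstant, then $([g_w],[1-g_w],[1:\dot f_w])$ belongs to the set. So $\dot f_w$ is one of finitely many functions $\psi$, and $\psi\not\equiv0$.

Fix such a $\psi$ and put $\eta(t)=\exp(-\int_0^t\psi)$, a nonconstant function. The function $g_w$ has no zero, and solving (3) gives
$$g_w=\frac1{1+\kappa\eta}\qquad\text{for some }\kappa\in\mathbb C\setminus\{0\}.$$
The rational functions $1/(1+\kappa\zeta)$ of $\zeta$ are linearly independent for distinct $\kappa$, and $\eta$ takes infinitely many values. Hence the corresponding functions $g_w$ are linearly independent. They lie in $W$, so only finitely many $\kappa$ occur. ∎

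### A.4 Proof of Parts (a) and (b)

Label the nodes as in Section 3. By Lemmas A.3 and A.4, there are at most $2^{CN^2}$ in-communities.

Next we count the out-communities. For the logit link, the equations of $\Sigma$ have degree at most three, so (F3) gives at most $3^N$ components. For a Box–Cox link, homogenize them to
$$(u^Tv)(x^T\dot y)=(x_0+\lambda x^Ty)(u^T\dot v).$$
These equations are bilinear in $u$ and $(x_0,x)$. The map $(u,x)\mapsto([u],[1:x])$ makes $\Sigma$ a $\mathbb C^*$-bundle over an open subset of their zero set in $\mathbb P^{r-1}\times\mathbb P^d$. By (F3), $\Sigma$ has at most $\binom{r+d-1}{d}$ irreducible components.

Let $w_i$ and $w_{i'}$ lie in one component $X$ of $\Sigma$, and fix an arc in $\Theta$. We claim that $g_{w_i}/g_{w_{i'}}$ is constant.

*Box–Cox link.* The set $\{w\in X:1+\lambda f_w(0)\ne0\}$ is open in $X$. It contains both points, because $1+\lambda f_{w_i}=g_{w_i}^\lambda>0$ and likewise for $i'$. It is therefore irreducible. By Lemma A.5(i), the linear map $w\mapsto g_w$ sends it into a finite union of lines. By irreducibility, the image lies in a single line, which proves the claim.

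*Logit link.* By Lemma A.5(ii), the same linear map sends $X$ into the union of the line of constants and a finite set. By irreducibility,
$$\text{all }g_w\ (w\in X)\text{ are constant,}\qquad\text{or all }g_w\ (w\in X)\text{ coincide.}\tag{5}$$
The claim holds in either case.

By Lemma A.2, the ratio $g(w_i,\theta)/g(w_{i'},\theta)$ is constant on each component of $\Theta$. Evaluating it at the points $\theta_j$ gives (2). Hence $P\in\mathrm{TNPM}(K_0,L_0)$.

For the last assertion of (b), consider a block with two different rows. Their ratio is a constant other than $1$ on the corresponding component of $\Theta$. The second alternative in (5) then fails on every arc in that component. So every row of the block is constant, which means that its columns are identical. ∎

### A.5 Proof of Part (c)

The matrix $1/P=1-\phi_{-1}(P)$ has rank at most $d+1$. Write $1/P_{ij}=\xi_i^T\eta_j$ with $\xi_i,\eta_j\in\mathbb R^{d+1}$. In this subsection, put $w_i=(u_i,\xi_i)$ and $\theta_j=(v_j,\eta_j)$. For $w=(u,\xi)$ and $\theta=(v,\eta)$ in $\mathbb C^r\times\mathbb C^{d+1}$, let
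$$\pi(w,\theta)=(u^Tv)(\xi^T\eta),$$
so that $\pi(w_i,\theta_j)=1$ for all $i,j$. Define
$$Y=\{\theta:\ \pi(w_1,\theta)=\dots=\pi(w_n,\theta)\ne0\},$$
$$X=\{w:\ \pi(w,\theta_1)\ne0,\ \text{ and }\pi(w,\theta)=\pi(w,\theta_1)\,\pi(w_1,\theta)\text{ for all }\theta\in Y\}.$$
Every $\theta_j$ lies in $Y$, and every $w_i$ lies in $X$.

Each of the two sets is defined by bilinear equations and the nonvanishing of one bilinear form. Each is therefore a $(\mathbb C^*)^2$-bundle over an open subset of a set as in (F3), and has at most $\binom{r+d-1}{d}$ irreducible components. Label each node by a component that contains it.

The function $\pi$ has no zero on $X\times Y$, so neither does its factor $u^Tv$. By (F5), on each product of components, $u^Tv$ is a function of $w$ times a function of $\theta$. Every block of $P$ thus has rank one. ∎

## Appendix B. Proofs of Corollary 3 and Theorem 5

### B.1 Proof of Corollary 3

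The first assertion combines Proposition 1 and Theorem 2(a).

If $P$ is symmetric, label node $i$ by the pair $(c_i,z_i)$ and use these labels for both rows and columns. There are at most $K_0L_0$ labels, and the refined blocks still have rank one. A positive symmetric block of rank one has the form $aa^T$ with $a$ positive. Each pair of off-diagonal blocks has the form $ab^T$, $ba^T$ with $a,b$ positive. These factors are the popularities of a PABM. Conversely, every PABM is a TNPM. ∎

### B.2 Proof of Theorem 5

Suppose that the theorem fails for some $\varepsilon$. Then there is a sequence of matrices $P$, of arbitrary sizes, with entries in $[\alpha,\beta]$ and at distance more than $\varepsilon$ from $\mathrm{TNPM}(K_0,L_0)$, for which
$$\|P-B\|\to0,\qquad\|\phi(P)-B'\|\to0,\qquad\operatorname{rank}B\le r,\quad\operatorname{rank}B'\le d.$$
We suppress the sequence index.

By the singular value decomposition, we can write $B_{ij}=u_i^Tv_j$ with
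$$\frac1n\sum_i\|u_i\|_2^2=\frac1m\sum_j\|v_j\|_2^2\le\sqrt r\,\|B\|,$$
and the right side is bounded along the sequence. Factor $B'_{ij}=x_i^Ty_j$ in the same way. Put $w_i=(u_i,x_i)$ and $\theta_j=(v_j,y_j)$, and let $i$ and $j$ be independent uniform indices. The laws of $w_i$ and $\theta_j$ are tight. Along a subsequence, they converge weakly to probability measures $\mu$ and $\nu$ on $\mathbb R^N$.

Let $\Gamma=\{(p,\phi(p)):p\in[\alpha,\beta]\}$, a compact set. The distance from $(g(w_i,\theta_j),f(w_i,\theta_j))$ to $\Gamma$ tends to zero in probability. Hence $(g,f)\in\Gamma$ almost surely under $\mu\otimes\nu$. By continuity, this holds at every point of $\operatorname{supp}\mu\times\operatorname{supp}\nu$.

Let $\widetilde w_i$ be a point of $\operatorname{supp}\mu$ nearest to $w_i$, and let $\widetilde\theta_j$ be a point of $\operatorname{supp}\nu$ nearest to $\theta_j$. Define
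$$\widetilde P_{ij}=g(\widetilde w_i,\widetilde\theta_j).$$
This matrix has entries in $[\alpha,\beta]$, and $\phi(\widetilde P_{ij})=f(\widetilde w_i,\widetilde\theta_j)$. It satisfies A1–A3 exactly, so $\widetilde P\in\mathrm{TNPM}(K_0,L_0)$ by Theorem 2.

By weak convergence, $\widetilde w_i-w_i$ and $\widetilde\theta_j-\theta_j$ tend to zero in probability. By tightness, so does $\widetilde P_{ij}-B_{ij}$, and hence so does $\widetilde P_{ij}-P_{ij}$. This last difference is bounded by $\beta-\alpha$. Therefore $\|\widetilde P-P\|\to0$, a contradiction. ∎
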